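# A Short Proof of the FPTAS for Omnichannel Assortment Optimization with a Features Tree

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** A retailer sells $n$ products online and chooses which of them to display in a physical store. Customers in both channels follow the multinomial logit model, and the display changes online preferences through a features tree. Lo and Topaloglu gave a fully polynomial-time approximation scheme (FPTAS) for maximizing expected revenue in this model. **Academic/Practical Relevance:** Their analysis uses two layers of rounding and a strongly polynomial bound on Newton's method. We give a self-contained proof with one rounded dynamic program and no fixed-point computation. **Methodology:** When the leaves of the tree are listed from left to right, the online preference weight of a product depends only on the nearest displayed product on each side. Assortments are therefore paths. **Results:** For positive revenues, preference weights and multipliers, and any mix of customers, we obtain a $(1-\epsilon)$-approximation. Our bound on the number of arithmetic operations is smaller than the better of their two bounds by a factor of $n\log n/\epsilon$. **Managerial Implications:** The method also applies to overlapping features, provided that the products are ordered so that each feature covers consecutive products.

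Key words: assortment optimization; omnichannel retailing; approximation schemes

## 1. Introduction

A product on a store shelf earns revenue from walk-in customers, and it also informs online customers about similar products. Lo and Topaloglu (2022) model the second effect with a tree whose leaves are products and whose vertices are features. The retailer's expected revenue is then a sum of two ratios, one per channel. They show that maximizing it is NP-hard, and their main theorem is an FPTAS.

Their theorem says more than that an FPTAS exists, because its operation count does not depend on the online preference weights or the feature multipliers. Let $\ell_R$ and $\ell_U$ be the logarithmic ranges of the offline numerator and denominator, defined in Section 2. Their Theorem 2 uses $O(n^7\log^2 n\cdot \ell_R\ell_U/\epsilon^6)$ operations, and their Theorem 3 improves this to $O(n^5\log^2 n\cdot \ell_R\ell_U/\epsilon^4)$. (We follow the numbering of the manuscript version.)

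### 1.1. Our Contributions

We prove the same guarantee in the same model with
$$O\!\left(\frac{n^4\log n\cdot \ell_R\,\ell_U}{\epsilon^3}\right)$$
operations, which implies both theorems. The proof invokes no outside result and rests on two observations.

First, the products that share a feature form an interval of leaves. Hence the online numerator and denominator are sums of nonnegative terms over the gaps between consecutive displayed products. This replaces both the recursions over subtrees and the recursively built graph of the original proof.

Second, the online ratio need not be optimized exactly. Its largest single term estimates its maximum within a factor of $n+1$, so it suffices to try $O(\log n/\epsilon)$ revenue targets fixed in advance. This removes Newton's method, the theorem bounding its iterations, and the linearization needed to apply that theorem.

For each target, a single dynamic program handles all offline outcomes at once. We therefore need no knapsack-constrained subproblem at each grid point, and no second rounding of the offline data.

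### 1.2. Literature Review

Dzyabura and Jagabathula (2018) studied how an in-store assortment affects online demand through shared features. The tree model and its FPTAS are due to Lo and Topaloglu (2022), whose proof is the only earlier one we know. They adapt the geometric grid of Désir et al. (2014) to the offline numerator and denominator, and they optimize the online ratio using the analysis of Newton's method in Radzik (1998). We keep their choice of quantities to discretize and their parametrization of the online ratio. Their Appendix B also uses longest paths and a depth-first order, in a graph with two nodes per feature. Our graph has one node per product and is described by a single formula.

Our other tools are standard. Honhon et al. (2012) used shortest paths to select assortments under ranking-based choice models. Keeping one partial solution per geometric cell is the trimming technique studied by Woeginger (2000). The closest version to ours is the multiobjective path algorithm of Tsaggouris and Zaroliagis (2009), which treats one objective exactly. Estimating an optimum from a single arc is a device used by Lorenz and Raz (2001) for restricted shortest paths.

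Mittal and Schulz (2013) gave a general framework for sums of ratios based on approximate Pareto frontiers. Applied directly, it discretizes the online numerator and denominator as well. The resulting bound depends on the online weights, so it does not give the theorem at the strength considered here.

### 1.3. Organization

Section 2 states the model. Section 3 represents assortments as paths and estimates the online revenue. Section 4 proves the main theorem. Section 5 gives two by-products that the main proof does not use, and Section 6 concludes.

## 2. The Model

The products $N=\{1,\dots,n\}$, with $n\ge2$, are the leaves of a rooted binary tree. Each vertex $k$ is a feature with multiplier $\delta_k$, shared by the set $L(k)$ of leaves in its subtree. We number the leaves from left to right, so that **every $L(k)$ is an interval of integers**.

Product $i$ has revenue $\pi_i$, initial online weight $w_i$ and offline weight $\hat v_i$. The no-purchase weights are $w_0$ and $\hat v_0$. All revenues, weights and multipliers are positive. Displaying $S\subseteq N$ changes the online weight of product $h$ to
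$$v_h(S)=w_h\prod_{k:\ h\in L(k),\ L(k)\cap S\neq\emptyset}\delta_k .$$
Define
$$a(S)=\sum_{h\in N}\pi_hv_h(S),\qquad b(S)=w_0+\sum_{h\in N}v_h(S),$$
$$R(S)=\sum_{i\in S}\pi_i\hat v_i,\qquad U(S)=\hat v_0+\sum_{i\in S}\hat v_i .$$
An online customer yields expected revenue $\Pi^{ON}(S)=a(S)/b(S)$, and an offline customer yields $\Pi^{PHY}(S)=R(S)/U(S)$. If a fraction $q\in[0,1]$ of the customers buy online, the retailer solves
$$\Pi^*=\max_{S\subseteq N}\Pi(S),\qquad\text{where}\quad \Pi(S)=q\,\Pi^{ON}(S)+(1-q)\,\Pi^{PHY}(S).$$

Let $\underline R$ and $\overline R$ be the smallest and largest of $\pi_1\hat v_1,\dots,\pi_n\hat v_n$. Let $\underline U$ and $\overline U$ be the smallest and largest of $\hat v_0,\dots,\hat v_n$. We write
$$\ell_R=\log\big(n\overline R/\underline R\big),\qquad \ell_U=\log\big((n+1)\overline U/\underline U\big).$$
As in Lo and Topaloglu (2022), arithmetic operations and comparisons have unit cost.

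## 3. Showroom Setting

We first study the online revenue alone. Consider the directed graph with nodes $0,1,\dots,n+1$ and an arc $(i,j)$ for every $i<j$. Assortments correspond bijectively to paths from $0$ to $n+1$, where the path $P(S)$ visits the products of $S$ in increasing order. Give each arc two nonnegative lengths,
$$a_{ij}=\sum_{h\in N:\ i<h\le j}\pi_h\,v_h(\{i,j\}\cap N),\qquad
b_{ij}=w_0\mathbf 1_{\{i=0\}}+\sum_{h\in N:\ i<h\le j}v_h(\{i,j\}\cap N).$$
For a given arc, one pass down the tree produces all the weights in these sums. Hence all arc lengths can be computed in $O(n^3)$ operations.

**Lemma 1.** *For every $S\subseteq N$, we have $a(S)=\sum_{(i,j)\in P(S)}a_{ij}$ and $b(S)=\sum_{(i,j)\in P(S)}b_{ij}$.*

*Proof.* Each product $h$ satisfies $i<h\le j$ for exactly one arc $(i,j)$ of $P(S)$. Every element of $S$ is at most $i$ or at least $j$, so an interval $L(k)$ that contains $h$ and meets $S$ must contain $i$ or $j$. Conversely, $\{i,j\}\cap N\subseteq S$. Thus $v_h(S)=v_h(\{i,j\}\cap N)$. Sum over $h$, and note that exactly one arc of $P(S)$ leaves node $0$. □

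The tree plays no further role. Let $\gamma^*=\max_S\Pi^{ON}(S)$ denote the optimal showroom revenue.

**Lemma 2.** *Given the arc lengths, we can compute in $O(n^2)$ operations a number $\lambda>0$ such that $\lambda\le\gamma^*\le(n+1)\lambda$.*

*Proof.* Let $\beta_{ij}\ge w_0$ be the least $b$-length of a path from $0$ to $n+1$ that uses arc $(i,j)$. One forward and one backward shortest-path computation give all these values. Set $\lambda=\max_{i<j}a_{ij}/\beta_{ij}$. For a maximizing arc, the path attaining $\beta_{ij}$ has $a$-length at least $a_{ij}$, so $\gamma^*\ge\lambda$ by Lemma 1. In the other direction, every $S$ satisfies
$$0<\Pi^{ON}(S)=\sum_{(i,j)\in P(S)}\frac{a_{ij}}{b(S)}\le\sum_{(i,j)\in P(S)}\frac{a_{ij}}{\beta_{ij}}\le(n+1)\lambda .\qquad\square$$

## 4. General Setting

We attach a label to each assortment so that assortments with the same label have nearly the same offline revenue. For each label and each online revenue target, we then look for an assortment that meets the target.

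### 4.1. Labeling the Assortments

Fix $\epsilon\in(0,1)$ and let $\rho=1+\epsilon/(4n)$. Define the grid $\mathcal K=\mathcal K^R\times\mathcal K^U$ by
$$\mathcal K^R=\{0\}\cup\{\underline R\rho^d : d\in\mathbb Z_{\ge0},\ \underline R\rho^d\le n\overline R\},\qquad
\mathcal K^U=\{\hat v_0\rho^d : d\in\mathbb Z_{\ge0},\ \hat v_0\rho^d\le (n+1)\overline U\}.$$
It has $O(n^2\ell_R\ell_U/\epsilon^2)$ points.

For $j\in N$ and $(r,u)\in\mathcal K$, let $\phi_j(r,u)$ be the pair $(r+\pi_j\hat v_j,\ u+\hat v_j)$ with each coordinate rounded down to its grid. Let $\phi_{n+1}$ be the identity. The *label* of $S$ is obtained by starting from $(0,\hat v_0)$ and applying $\phi_j$ for each $j\in S$ in increasing order. In other words, we add up $R(S)$ and $U(S)$ and round down after every addition.

**Lemma 3.** *If $S$ and $S'$ have the same label, then $\Pi^{PHY}(S)\ge(1-\epsilon/2)\,\Pi^{PHY}(S')$.*

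*Proof.* A rounded total never exceeds the exact total. Hence each number to be rounded lies in $[\underline R,n\overline R]$ in the first coordinate and in $[\hat v_0,(n+1)\overline U]$ in the second. On these ranges, rounding loses a factor of at most $\rho$. Adding the same positive term to the exact and rounded totals does not increase the factor already lost. There are at most $n$ roundings, so the common label $(r,u)$ satisfies
$$r\le R(S)\le\rho^nr,\qquad u\le U(S)\le\rho^nu,$$
and likewise for $S'$. Therefore
$$\Pi^{PHY}(S)\ge\frac{r}{\rho^nu}\ge\rho^{-2n}\,\Pi^{PHY}(S').$$
Finally, $\rho^{-2n}\ge e^{-\epsilon/2}\ge1-\epsilon/2$. □

### 4.2. FPTAS for General Setting

An assortment earns online revenue at least $\gamma$ exactly when $a(S)-\gamma b(S)\ge0$. By Lemma 1, maximizing this difference for each label is a longest-path problem on pairs of a node and a label. Set $V_\gamma(0,y)=0$ for $y=(0,\hat v_0)$ and $V_\gamma(0,y)=-\infty$ for all other $y\in\mathcal K$. For $j=1,\dots,n+1$, compute
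$$V_\gamma(j,y)=\max\big\{V_\gamma(i,z)+a_{ij}-\gamma b_{ij}\ :\ 0\le i<j,\ z\in\mathcal K,\ \phi_j(z)=y\big\},\tag{1}$$
where an empty maximum is $-\infty$. Conditioning on the last arc shows that $V_\gamma(j,y)$ is the greatest $(a-\gamma b)$-length of a path from $0$ that reaches $j$ with label $y$. Whenever $V_\gamma(n+1,y)$ is finite, tracing back thus gives an assortment $S_{\gamma,y}$ that maximizes $a(S)-\gamma b(S)$ among all assortments with label $y$.

With $\lambda$ from Lemma 2, our targets are
$$\gamma_t=\lambda\big((1+\epsilon/4)^t-1\big),\qquad t=0,1,2,\dots$$

> **Algorithm 1.**
> 1. Compute the arc lengths, the estimate $\lambda$ and the maps $\phi_j$.
> 2. For each target $\gamma=\gamma_t\le(n+1)\lambda$, solve (1) and recover $S_{\gamma,y}$ for every label $y$ that occurs.
> 3. Among these assortments, return one with the largest value of $\Pi$.

**Theorem 1.** *For every instance of the model in Section 2 and every $\epsilon\in(0,1)$, Algorithm 1 returns an assortment with expected revenue at least $(1-\epsilon)\Pi^*$, using $O(n^4\log n\cdot\ell_R\ell_U/\epsilon^3)$ operations.*

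*Proof.* Let $S^*$ be optimal and let $y$ be its label. Choose $t$ with $\gamma_t\le\Pi^{ON}(S^*)<\gamma_{t+1}$. Since $\gamma_t\le\gamma^*\le(n+1)\lambda$, the algorithm examines $S=S_{\gamma_t,y}$. This assortment satisfies
$$a(S)-\gamma_tb(S)\ \ge\ a(S^*)-\gamma_tb(S^*)\ \ge\ 0,$$
so $\Pi^{ON}(S)\ge\gamma_t$. Its online loss is therefore
$$\Pi^{ON}(S^*)-\Pi^{ON}(S)\le\gamma_{t+1}-\gamma_t=\frac\epsilon4(\gamma_t+\lambda)\le\frac\epsilon2\,\gamma^* .$$
Lemma 3 bounds its offline loss. Together these give
$$\Pi^*-\Pi(S)\le\frac\epsilon2\,q\gamma^*+\frac\epsilon2\,(1-q)\,\Pi^{PHY}(S^*)\le\epsilon\,\Pi^*,$$
because $q\gamma^*$ and $(1-q)\Pi^{PHY}(S^*)$ are each at most $\Pi^*$.

It remains to count operations. Rounding is monotone, so each $\phi_j$ can be tabulated by scanning the two sorted grids. Step 1 thus takes $O(n^3+n|\mathcal K|)$ operations. For one target, recursion (1) examines each triple $(i,j,z)$ once, which takes $O(n^2|\mathcal K|)$ operations. Each of the at most $|\mathcal K|$ resulting assortments is recovered and evaluated in $O(n)$ operations, using Lemma 1. There are $O(\log n/\epsilon)$ targets and $|\mathcal K|=O(n^2\ell_R\ell_U/\epsilon^2)$, which gives the stated total. □

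For rational data and rational $\epsilon$, all numbers in the algorithm have length polynomial in the input size and $1/\epsilon$. The scheme is therefore fully polynomial in the bit model as well.

## 5. Extensions

### 5.1. Exact Solution in the Showroom Setting

Theorem 1 of Lo and Topaloglu (2022) solves the case $q=1$ exactly in $O(n^3\log^2n)$ operations. Lemma 1 recovers this result too, through the parametric search idea of Megiddo (1979). We include the whole argument.

**Theorem 2.** *When $q=1$, an optimal assortment can be found in $O(n^3\log n)$ operations.*

*Proof.* For any $\gamma$, the value $\max_S\{a(S)-\gamma b(S)\}$ has the sign of $\gamma^*-\gamma$. One longest-path computation therefore compares $\gamma$ with the unknown $\gamma^*$ in $O(n^2)$ operations.

Starting from the trivial path $P_0$, we construct for $j=1,\dots,n+1$ a longest path $P_j$ from $0$ to $j$ under the lengths $a-\gamma^*b$. We may take $P_j$ to be the best of the $j$ paths formed by appending $(i,j)$ to $P_i$, for $i<j$. Their lengths are affine functions of $\gamma$, and the nonparallel pairs have $O(n^2)$ crossing points. Sort these points and run a binary search with the comparison above. This finds either $\gamma^*$ itself or an open interval that contains $\gamma^*$ and no crossing point. The ranking of the $j$ paths is constant on such an interval, so in both cases we obtain $P_j$ in $O(n^2\log n)$ operations.

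The final path $P_{n+1}$ has $(a-\gamma^*b)$-length zero, so its assortment earns $\gamma^*$. □

### 5.2. Overlapping Features

Suppose that the tree is replaced by $m$ features whose product sets $L(k)$ are arbitrary intervals in a given ordering of $N$. Overlapping ranges of sizes are one example. The proof of Lemma 1 uses only that these sets are intervals, and the arc lengths can be computed directly in $O(mn^3)$ operations. Theorems 1 and 2 therefore hold in this model, with $O(mn^3)$ added to their operation counts.

## 6. Conclusion

The FPTAS for the features tree model follows from three elementary facts. Online weights are determined by neighboring displayed products, a single arc gives the scale of the online revenue, and rounded running totals nearly determine the offline revenue. Only the first uses the structure of the features. A natural next question is which feature systems beyond intervals admit a similarly local description.

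## References

Désir, A., Goyal, V. and Zhang, J. (2014), 'Near-optimal algorithms for capacity constrained assortment optimization', working paper.

Dzyabura, D. and Jagabathula, S. (2018), 'Offline assortment optimization in the presence of an online channel', *Management Science* **64**(6), 2767–2786.

Honhon, D., Jonnalagedda, S. and Pan, X. A. (2012), 'Optimal algorithms for assortment selection under ranking-based consumer choice models', *Manufacturing & Service Operations Management* **14**(2), 279–289.

Lo, V. and Topaloglu, H. (2022), 'Omnichannel assortment optimization under the multinomial logit model with a features tree', *Manufacturing & Service Operations Management* **24**(2), 1220–1240.

Lorenz, D. H. and Raz, D. (2001), 'A simple efficient approximation scheme for the restricted shortest path problem', *Operations Research Letters* **28**(5), 213–219.

Megiddo, N. (1979), 'Combinatorial optimization with rational objective functions', *Mathematics of Operations Research* **4**(4), 414–424.

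Mittal, S. and Schulz, A. S. (2013), 'A general framework for designing approximation schemes for combinatorial optimization problems with many objectives combined into one', *Operations Research* **61**(2), 386–397.

Radzik, T. (1998), 'Fractional combinatorial optimization', *Handbook of Combinatorial Optimization*, pp. 429–478.

Tsaggouris, G. and Zaroliagis, C. (2009), 'Multiobjective optimization: Improved FPTAS for shortest paths and non-linear objectives with applications', *Theory of Computing Systems* **45**(1), 162–186.

Woeginger, G. J. (2000), 'When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)?', *INFORMS Journal on Computing* **12**(1), 57–74.
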